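\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sC}{\mathcal C}

\title{Recovering the Payoff from the Optimal Stopping Boundary\\ of a Bessel Bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which threshold rules are optimal for stopping a Bessel bridge of dimension $\alpha>0$, pinned at zero, when the payoff is a non-decreasing, non-constant function of position alone and the value is finite. Every continuous boundary which decreases strictly to zero at the pinning time is optimal for some such payoff. On the range of the boundary this payoff is unique up to an increasing affine map. Square-root boundaries correspond exactly to the payoffs $x^n/n$, $n\ne0$, and $\log x$. For straight lines we find the payoff explicitly.
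\end{abstract}

\section{Introduction}

Let $X$ be an $\alpha$-dimensional Bessel bridge which ends at zero. The case $\alpha=3$ is the Brownian excursion. Hobson and Liu~\cite{HL} showed that, for $n>0$, $\E[X_\tau^n]$ is maximised by stopping when $X$ first reaches $\sqrt{Z_{\alpha,n}s}$, where $s$ is the time remaining and $Z_{\alpha,n}$ is a constant. In this paper we go in the opposite direction. We are given a curve $c$, and the rule which stops when $X$ first reaches $c(s)$. Is there a function $\phi$ for which this rule maximises $\E[\phi(X_\tau)]$? If so, does the rule determine $\phi$?

The direct problem for the Brownian bridge goes back to Shepp~\cite{Shepp}. Ekstr\"om and Wanntorp~\cite{EW} found further explicit solutions, again with square-root boundaries, and De Angelis and Milazzo~\cite{DM} characterised the boundary for the exponential payoff by an integral equation. Several inverse problems have also been studied. The closest to ours is that of Kruse and Strack~\cite{KS}. Starting from a payoff with a single crossing property, they make a given threshold rule optimal by adding a function of time, which is unique up to a constant. In the theory of Root's embedding, Cox and Wang~\cite{CW} start from a cost depending on time, and construct a function of position which makes a given barrier optimal. D'Auria and Ferriero~\cite{DF} obtain specified boundaries by changing the pinned diffusion, and Hobson and Klimmek~\cite{HK} recover a diffusion from stopping values. Cox, Hobson and Ob\l\'oj~\cite{CHO} recover a utility function from consumption and investment decisions.

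In our problem the process is fixed, the payoff cannot depend on time, and no part of it is given. The equations for $\phi$ are therefore homogeneous, and their only initial data sit at the pinning point, where the continuation region shrinks to a point and the drift blows up. Nevertheless the problem is well posed (Theorem~\ref{thm:main}). If $c$ is continuous and strictly increasing in $s$, with $c(0)=0$, then the rule is optimal for a strictly increasing $C^1$ payoff. Optimality for a single bridge from $0$ to $0$ of length $T$, with finite value, determines a non-decreasing, non-constant payoff on $(0,c(T))$ up to an increasing affine map. We assume no smoothness of $c$ and no rate at which it vanishes. An optimal threshold is necessarily monotone, but we do not treat thresholds with flat pieces or jumps.

It follows that a threshold rule with smooth fit, in the sense of Definition~\ref{def:SF}, is automatically optimal. This gives an explicit solution with a linear boundary (Theorem~\ref{thm:line}). We also find that, for a bridge started at zero, the mean of the optimal time weighted by $X_\tau\phi'(X_\tau)$ is half the length of the bridge, whatever $\alpha$ and $c$ may be (Theorem~\ref{thm:half}). Finally, the square-root solutions of \cite{HL} extend to negative powers and the logarithm, and to no other payoffs (Corollary~\ref{cor:sqrt}).

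For existence we solve the problem for staircase boundaries, and show that no expected payoff escapes to the pinning point in the limit. For uniqueness we apply a two-point maximum principle, of the kind used by Andrews and Clutterbuck~\cite{AC}, to a ratio of derivatives of value functions.

\section{Stopping a Brownian excursion at a straight line}
\label{sec:line}

We give the definitions for general $\alpha>0$ and then specialise to $\alpha=3$. Stopping times refer to the augmented filtration of a Brownian motion $W$.

\begin{definition}
For $s>0$ and $x\ge0$, the Bessel bridge from $(s,x)$ is $X=\sqrt Q$, where
\begin{equation}\label{eq:sde}
dQ_t=\Big(\alpha-\frac{2Q_t}{s-t}\Big)dt+2\sqrt{Q_t}\,dW_t,\quad 0\le t<s,\qquad Q_0=x^2,\quad Q_s=0 .
\end{equation}
We indicate the starting point by writing $\PP_{s,x}$ and $\E_{s,x}$.
\end{definition}

We use three standard facts, see \cite[Chapter XI]{RY}. First, in law,
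\begin{equation}\label{eq:timechange}
X_t=(s-t)R_{1/(s-t)-1/s},
\end{equation}
where $R$ is an $\alpha$-dimensional Bessel process started at $x/s$. Second, for $t<s$ the law of $X$ on $[0,t]$ has a density proportional to $\exp(-R_t^2/2(s-t))$ with respect to that of a Bessel process $R$ started at $x$. Third, $R^2$ has transition density
\begin{equation}\label{eq:density}
p_t(q,y)=\frac{y^{\alpha/2-1}e^{-(q+y)/2t}}{(2t)^{\alpha/2}}\sum_{k\ge0}\frac{(qy/4t^2)^k}{k!\,\Gamma(k+\alpha/2)} .
\end{equation}

When time $s$ remains, the generator of $X$ is
\[
L_sf=\frac{(m_sf')'}{2m_s},\qquad m_s(x)=x^{\alpha-1}e^{-x^2/s}.
\]
We call a locally bounded function $V$ \emph{harmonic} in a relatively open subset of $(0,\infty)\times[0,\infty)$ if $V(s-t,X_t)$ is a local martingale until it leaves that set. Superharmonic functions are defined similarly. We always write $U(s,q)=V(s,\sqrt q)$. Then $V$ is harmonic if and only if $U$ is smooth, up to and including $q=0$, and
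\begin{equation}\label{eq:pde}
U_s=2qU_{qq}+\Big(\alpha-\frac{2q}{s}\Big)U_q,\qquad\text{that is,}\qquad V_s=L_sV .
\end{equation}
For $q>0$ this is classical. For smoothness at $q=0$, multiply $U$ by a cut-off in $q$ and apply Duhamel's formula. The source term vanishes near $q=0$, the kernel \eqref{eq:density} is smooth in $(t,q)$, and off the diagonal all its derivatives vanish as $t\downarrow0$.

\begin{definition}
A \emph{payoff} is a non-decreasing, non-constant function $\phi:(0,\infty)\to\mathbb R$, extended by $\phi(0)=\phi(0+)\in[-\infty,\infty)$. A \emph{boundary} is a continuous, strictly increasing map $c$ of $[0,\infty)$ onto itself. We write $r=c^{-1}$ and
\[
\tau_c=\inf\{t\ge0:X_t\ge c(s-t)\},\qquad
V^c(s,x)=\E_{s,x}[\phi(X_{\tau_c})],\qquad
V(s,x)=\sup_{\tau\le s}\E_{s,x}[\phi(X_\tau)] .
\]
An expectation is $-\infty$ if the negative part is not integrable. For $0<T\le\infty$, we say that $\phi$ \emph{induces $c$ up to $T$} if $V^c(s,x)=V(s,x)>-\infty$ for all $0<s<T$ and $x\ge0$. We omit ``up to $T$'' when $T=\infty$.
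\end{definition}

A boundary given only on a bounded interval $[0,T]$ may be extended in any way. Let $\sC_T=\{(s,x):0<s<T,\ 0\le x<c(s)\}$. From a point of $\sC_T$ we have $X_{\tau_c}=c(s-\tau_c)$. For a smooth boundary, differentiating $V^c(s,c(s))=\phi(c(s))$ turns the usual smooth fit condition $V^c_x=\phi'$ into $V^c_s=0$. The second form makes sense for every boundary.

\begin{definition}\label{def:SF}
A payoff has \emph{smooth fit along $c$ up to $T$} if it is continuous on $(0,\infty)$, if $V^c$ is locally bounded on $(0,T)\times[0,\infty)$, and hence harmonic in $\sC_T$, and if $V^c_s\to0$ from within $\sC_T$ at each point $(s,c(s))$, $0<s<T$.
\end{definition}

Now take $\alpha=3$ and $c(s)=s$. Let
\[
J(\lambda)=\frac{\sin\sqrt{2\lambda}}{\sqrt{2\lambda}},\qquad \lambda_1=\frac{\pi^2}{2},
\]
so that $J$ is entire, positive on $(-\infty,\lambda_1)$, and zero at $\lambda_1$. By \eqref{eq:timechange}, each function $e^{\lambda/s}J(\lambda x^2/s^2)$ is harmonic. If we mix these functions with weight $-J(\lambda)/\lambda$, then the $s$-derivative on the line $x=s$ becomes an exact derivative in $\lambda$. This suggests the candidate
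\begin{equation}\label{eq:philine}
\phi(x)=\int_{-\infty}^{\lambda_1}\frac{e^{\lambda}-e^{\lambda/x}}{\lambda}J(\lambda)^2\,d\lambda,
\qquad
\phi'(x)=\frac1{x^2}\int_{-\infty}^{\lambda_1}e^{\lambda/x}J(\lambda)^2\,d\lambda .
\end{equation}
The integrals converge, and may be differentiated, because $J$ and its derivatives are $O(e^{2\sqrt{|\lambda|}})$.

\begin{theorem}\label{thm:line}
Let $\alpha=3$ and $b>0$, and let $\phi$ be given by \eqref{eq:philine}. Then $x\mapsto\phi(bx)$ induces the boundary $c(s)=bs$, and up to increasing affine maps it is the only payoff which does so. For $b=1$ and $x\le s$ the value function is
\begin{equation}\label{eq:Vline}
V(s,x)=\int_{-\infty}^{\lambda_1}\frac{e^\lambda J(\lambda)-e^{\lambda/s}J(\lambda x^2/s^2)}{\lambda}\,J(\lambda)\,d\lambda .
\end{equation}
\end{theorem}

\begin{proof}
By Brownian scaling we may take $b=1$. By \eqref{eq:timechange}, $1/X_{\tau_c}=1/s+H$, where $H$ is the time at which $R$ first hits $1$. For $\lambda<\lambda_1$ the positive martingale $e^{\lambda t}J(\lambda R_t^2)$, stopped at $H$, gives $\E[e^{\lambda H}]=J(\lambda x^2/s^2)/J(\lambda)$. Also
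\[
\phi(s)-\phi(X_{\tau_c})=\int_{-\infty}^{\lambda_1}e^{\lambda/s}\,\frac{e^{\lambda H}-1}{\lambda}\,J(\lambda)^2\,d\lambda .
\]
The integrand is non-negative, so Tonelli's theorem shows that $V^c$ is the right side of \eqref{eq:Vline}. This function is smooth up to $x=s$, and there
\[
V^c_s=\frac1s\int_{-\infty}^{\lambda_1}e^{\lambda/s}\Big(\frac{J(\lambda)^2}{s}+2J(\lambda)J'(\lambda)\Big)d\lambda
=\frac1s\Big[e^{\lambda/s}J(\lambda)^2\Big]_{-\infty}^{\lambda_1}=0 .
\]
Thus $\phi$ has smooth fit along $c$. The result now follows from Theorem~\ref{thm:main} below, whose proof does not use this example.
\end{proof}

\begin{remark}
The statement and proof hold for every $\alpha>0$ if we take
\[
J(\lambda)=\Gamma(\alpha/2)\sum_{k\ge0}\frac{(-\lambda/2)^k}{k!\,\Gamma(k+\alpha/2)}
\]
and let $\lambda_1$ be its first positive zero. As $x\downarrow0$, $\phi'(x)$ is asymptotic to a multiple of $xe^{\lambda_1/x}$. So even a straight line requires a payoff which is unbounded below.
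\end{remark}

\section{The inverse problem for an $\alpha$-dimensional Bessel bridge}

We now fix any $\alpha>0$ and any boundary $c$. The letter $K$ denotes a positive constant which may change from line to line. By the comparison theorem \cite[Theorem IX.3.7]{RY}, bridges from $(s',x')$ and $(s,x)$ driven by the same $W$ satisfy $X'\le X$ on $[0,s']$ whenever $s'\le s$ and $x'\le x$.

\begin{lemma}\label{lem:basic}
Let $\phi$ be a payoff.
\begin{enumerate}
\item[(i)] $V$ is non-decreasing in $s$ and in $x$, and $V^c$ is non-decreasing in $x$.
\item[(ii)] If $a>0$ and $V(s,\cdot)=\phi$ on $(a,\infty)$, then on $(a,\infty)$ the payoff is a concave function of $\int dx/m_s(x)$. In particular it is locally Lipschitz there, and $m_s\phi'$ is non-increasing.
\end{enumerate}
\end{lemma}

\begin{proof}
The claim about $V$ follows from comparison. For $V^c$, note that the higher of two paths started below the boundary meets it first, and so stops at a higher level.

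For (ii), take $u<s$ and $a<x_1<x<x_2$. Let $Y$ be the time-homogeneous diffusion with generator $L_u$, started at $x$ and driven by $W$, and let $H$ be its exit time from $(x_1,x_2)$. With $t=s-u$, comparison gives $Y\le X$ on $[0,t\wedge H]$. Hence $\E[\phi(Y_{t\wedge H})]\le V(s,x)=\phi(x)$. Iterating with the Markov property of $Y$ gives $\E[\phi(Y_H)]\le\phi(x)$, which is concavity in the scale $\int dx/m_u(x)$. Now let $u\uparrow s$.
\end{proof}

Part (i) shows that the stopping set $\{V=\phi\}$ grows as the pinning time approaches, which is why we consider monotone boundaries. It also shows that
\begin{equation}\label{eq:convex}
(m_sV_x)_x=2m_sV_s\ge0\qquad\text{wherever $V$ is harmonic.}
\end{equation}
The next three results are proved in the appendix.

\begin{prop}\label{prop:reg}
Suppose that $\phi$ induces $c$ up to $T$, and let $I\subset(0,T)$ be compact. Then, for some $K$,
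\[
K^{-1}\le U_q(s,x^2)\le K,\qquad 0<V_s(s,x)\le K(c(s)-x),\qquad s\in I,\quad 0\le x<c(s).
\]
The payoff has smooth fit along $c$ up to $T$. It is $C^1$ on $(0,c(T))$, and $V_x$ extends continuously to the boundary with value $\phi'(c(s))>0$.
\end{prop}

\begin{prop}\label{prop:exist}
For each $T<\infty$ there is a payoff, continuous on $(0,\infty)$ and constant on $[c(T),\infty)$, which induces $c$ up to $T$.
\end{prop}

\begin{lemma}\label{lem:onestart}
If $T<\infty$ and $V^c(T,0)=V(T,0)>-\infty$, then $\phi\wedge\phi(c(T)-)$ is a payoff which induces $c$ up to $T$.
\end{lemma}

Uniqueness rests on the following proposition.

\begin{prop}\label{prop:unique}
Suppose that $\phi$ induces $c$ up to $T$, and that $\tilde\phi$ has smooth fit along $c$ up to $T$. Then $\tilde\phi$ is an affine function of $\phi$ on $(0,c(T))$.
\end{prop}

\begin{proof}
Let $\bar\phi=\phi+\tilde\phi$, and let $V,\tilde V,\bar V$ be the expected payoffs of $\tau_c$ for $\phi,\tilde\phi,\bar\phi$. Each satisfies
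\begin{equation}\label{eq:flux}
m_s(x)V_x(s,x)=2\int_0^xm_s(y)V_s(s,y)\,dy\qquad\text{in }\sC_T,
\end{equation}
so its first derivatives extend continuously to the boundary. Fix $0<\varepsilon<s_1<T$ and consider $\varepsilon\le s\le s_1$. By Lemma~\ref{lem:basic} and Proposition~\ref{prop:reg}, $\tilde U_q\ge0$ and $\bar U_q\ge U_q\ge K^{-1}$. Therefore
\[
\rho=\tilde U_q/\bar U_q
\]
takes values in $[0,1)$ and is continuous up to the boundary. Its derivative with respect to $x$ is $2(\tilde V_s\bar V_x-\bar V_s\tilde V_x)/\bar V_x^2$, so $\rho_q=0$ on the boundary.

Differentiating \eqref{eq:pde} in $q$, we find that
\begin{equation}\label{eq:rho}
\rho_s=2q\rho_{qq}+\beta\rho_q,\qquad \beta=\alpha+2-\frac{2q}{s}+\frac{4q\bar U_{qq}}{\bar U_q}.
\end{equation}
By \eqref{eq:pde}, $\beta$ is bounded, and $\beta(s,0)>0$.

Next let
\[
U^\varepsilon(s,x^2)=-\E_{s,x}\big[(\bar\phi(c(\varepsilon))-\bar\phi(X_{\tau_c}))^+\big],\qquad \Pi=U^\varepsilon_q/\bar U_q .
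\]
The function $U^\varepsilon$ differs from $\bar U$ by a locally bounded function, so it solves \eqref{eq:pde}. It is non-decreasing in $q$, and at $s=\varepsilon$ it differs from $\bar U$ by a constant. Hence $\Pi$ solves \eqref{eq:rho}, $\Pi\ge0$ and $\Pi(\varepsilon,\cdot)=1$. We claim that
\begin{equation}\label{eq:twopoint}
|\rho(s,p)-\rho(s,q)|\le\Pi(s,p),\qquad \varepsilon\le s\le s_1,\quad 0\le p<q\le c(s)^2 .
\end{equation}
Take $\eta>0$, $\beta^*>\sup\beta$ and either sign in
\[
\Psi(s,p,q)=\pm(\rho(s,p)-\rho(s,q))-\Pi(s,p)-\eta(q+\beta^*s),
\]
and suppose that $\sup\Psi>0$. Since $\rho$ is uniformly continuous and $\Pi\ge0$, $q-p$ stays away from zero along a maximising sequence. So the supremum is attained, at a point with $p<q$. At this point $s>\varepsilon$, because $\Pi(\varepsilon,\cdot)=1$. Also $q<c(s)^2$, because $\Psi_q=-\eta$ at $q=c(s)^2$. Hence $\Psi_s\ge0$, $\Psi_q=0$ and $\Psi_{qq}\le0$. If $p>0$ then $\Psi_p=0$ and $\Psi_{pp}\le0$, while if $p=0$ then $\Psi_p\le0$. In both cases
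\[
0\le\Psi_s-\big(2p\Psi_{pp}+\beta(s,p)\Psi_p\big)-\big(2q\Psi_{qq}+\beta(s,q)\Psi_q\big)=\eta(\beta(s,q)-\beta^*)<0 .
\]
This contradiction shows that $\Psi\le0$, and letting $\eta\downarrow0$ gives \eqref{eq:twopoint}.

Multiply \eqref{eq:twopoint} by $\bar U_q(s,p)$ and integrate in $p$. For $q<c(s)^2$ we obtain
\[
\int_0^q|\rho(s,p)-\rho(s,q)|\,\bar U_q(s,p)\,dp\le-U^\varepsilon(s,0)=\E_{s,0}\big[(\bar\phi(c(\varepsilon))-\bar\phi(X_{\tau_c}))^+\big].
\]
Since $\bar\phi(X_{\tau_c})$ is integrable and $\bar\phi(0)=\bar\phi(0+)$, the right side tends to zero with $\varepsilon$. So $\rho$ does not depend on $q$, and by \eqref{eq:rho} it is constant. Thus $\tilde U_q=\kappa U_q$ for a constant $\kappa$, and by \eqref{eq:pde} $\tilde U-\kappa U$ is constant. Finally let $x\uparrow c(s)$. Then $\tau_c\to0$ in probability, so local boundedness and continuity of the payoffs give $\tilde V\to\tilde\phi(c(s))$ and $V\to\phi(c(s))$.
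\end{proof}

\begin{theorem}\label{thm:main}
For every $\alpha>0$ and every boundary $c$ there is a payoff $\phi_c$ which induces $c$. It is $C^1$ with $\phi_c'>0$ on $(0,\infty)$, and its stopping set $\{V=\phi_c\}$ is exactly $\{x\ge c(s)\}$. Moreover, let $\phi$ be any payoff.
\begin{enumerate}
\item[(i)] If $\tau_c$ is optimal for $\phi$ under $\PP_{T,0}$ for some $T<\infty$, with finite value, then $\phi$ is an increasing affine function of $\phi_c$ on $(0,c(T))$.
\item[(ii)] If $\phi$ has smooth fit along $c$, then it is an increasing affine function of $\phi_c$, and so it induces $c$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $T>1$ let $\phi^T$ be the payoff of Proposition~\ref{prop:exist}. By Proposition~\ref{prop:reg} it is strictly increasing on $(0,c(T))$, so we can normalise it to equal $0$ at $c(1/2)$ and $1$ at $c(1)$. By Propositions~\ref{prop:reg} and~\ref{prop:unique}, $\phi^{T'}=\phi^T$ on $(0,c(T))$ when $T'>T$. Hence $\phi^T=\phi_c(\cdot\wedge c(T))$ for a single payoff $\phi_c$.

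Fix $(s,x)$. For large $T$ we have $\phi^T(X_{\tau_c})=\phi_c(X_{\tau_c})$, so $\E_{s,x}[\phi^T(X_\tau)]\le\E_{s,x}[\phi_c(X_{\tau_c})]$ for every $\tau$. By monotone convergence $\phi_c$ induces $c$. Proposition~\ref{prop:reg} gives its regularity, and $V_s>0$ gives $V>\phi_c$ in $\sC_\infty$.

For (i), apply Lemma~\ref{lem:onestart} and then Propositions~\ref{prop:reg} and~\ref{prop:unique}. For (ii), apply Proposition~\ref{prop:unique} with $T=\infty$. In each case the affine map has positive slope because a payoff is non-decreasing and non-constant.
\end{proof}

\begin{remark}
Since $\phi_c$ is strictly increasing, no rule $\tau_c$ can be improved in the stochastic order. If $X_\tau$ stochastically dominates $X_{\tau_c}$, then the two have the same law.
\end{remark}

The boundary and its payoff are linked by a simple identity. Let $\psi(x)=x\phi_c'(x)$ for $x>0$, and $\psi(0)=0$.

\begin{theorem}\label{thm:half}
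For every $\alpha>0$, every boundary $c$ and every $s>0$,
\[
\E_{s,0}[\tau_c\,\psi(X_{\tau_c})]=\frac s2\,\E_{s,0}[\psi(X_{\tau_c})]\in(0,\infty).
\]
\end{theorem}

\begin{proof}
Let $V$ be the value function of $\phi_c$, and let $\sigma=s-\tau_c$. Differentiating \eqref{eq:pde} gives
\[
(\partial_s-L_s)V_s=\frac{xV_x}{s^2},\qquad(\partial_s-L_s)(xV_x)=-2V_s-\frac{2xV_x}{s}.
\]
Hence $F=2sV_s+xV_x$ and $G=s^2V_s+sxV_x$ are harmonic in $\sC_\infty$. They correspond to Brownian scaling and to a time shift of $R$ in \eqref{eq:timechange}. By Proposition~\ref{prop:reg} they extend continuously to the boundary, with values $\psi$ and $s\psi$. So for $\varepsilon<s$,
\[
F(s,0)=\E_{s,0}[\psi(X_{\tau_c});\sigma\ge\varepsilon]+\E_{s,0}[F(\varepsilon,X_{s-\varepsilon});\sigma<\varepsilon],
\]
and similarly for $G$. Since $V_s$ vanishes on the boundary, It\^o's formula also gives
\[
V_s(s,0)=\E_{s,0}[V_s(\varepsilon,X_{s-\varepsilon});\sigma<\varepsilon]+\int_\varepsilon^s\E_{s,0}[(xV_x)(u,X_{s-u});\sigma<u]\,\frac{du}{u^2}.
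\]
Both terms are non-negative, so both stay bounded as $\varepsilon\downarrow0$. It follows that $\E_{s,0}[F(\varepsilon,X_{s-\varepsilon});\sigma<\varepsilon]\to0$ along some sequence $\varepsilon\downarrow0$. The same holds for $G$, because $0\le G\le sF$. Therefore
\[
\E_{s,0}[\psi(X_{\tau_c})]=2sV_s(s,0),\qquad\E_{s,0}[\sigma\psi(X_{\tau_c})]=s^2V_s(s,0),
\]
and the result follows since $V_s(s,0)>0$.
\end{proof}

We end by returning to square-root boundaries. Write $M_a(z)={}_1F_1(a;\alpha/2;z)$ for Kummer's function, and read $x^n/n$ as $\log x$ when $n=0$.

\begin{corollary}\label{cor:sqrt}
Let $c(s)=\sqrt{Zs}$ with $Z>0$. Up to an increasing affine map, $\phi_c(x)=x^n/n$, where $n$ is the unique real number such that
\begin{equation}\label{eq:kummer}
M_{n/2}>0\text{ on }[0,Z/2]\qquad\text{and}\qquad M_{n/2+1}(Z/2)=2M_{n/2}(Z/2).
\end{equation}
The map $Z\mapsto n$ is a bijection from $(0,\infty)$ to $\mathbb R$, and $Z\ge(\alpha+n-2)/2$.
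\end{corollary}

\begin{proof}
By scaling, $\phi_c(\lambda\,\cdot)$ induces $c$ for each $\lambda>0$. By Theorem~\ref{thm:main}, $\phi_c'(\lambda x)/\phi_c'(x)$ does not depend on $x$. As $\phi_c'$ is positive and continuous, it is a multiple of $x^{n-1}$ for some real $n$.

Work under $\PP_{1,0}$. Then $\sigma=1-\tau_c$ is positive, by the law of the iterated logarithm. Let $\mu(a)=\E[\sigma^a]$. Theorem~\ref{thm:half} says that $2\mu(n/2+1)=\mu(n/2)<\infty$. This equation has at most one solution $n$, since $\log\mu$ is strictly convex where finite.

The function $s^aM_a(x^2/2s)$ is harmonic. If $M_a>0$ on $[0,Z/2]$, then it lies between two positive multiples of $s^a$ in $\sC_\infty$. Fatou's lemma and then dominated convergence give $\mu(a)=1/M_a(Z/2)$. If instead the first zero $z_0$ of $M_a$ lies in $(0,Z/2]$, then $a<0$, so $\mu(a)$ is non-decreasing in $Z$. It tends to infinity as $Z\uparrow2z_0$, and hence is infinite. This proves the characterisation \eqref{eq:kummer}.

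The map is injective because a payoff determines its stopping set. For surjectivity fix $a=n/2$, and note that $M_{a+1}-2M_a$ equals $-1$ at zero. If $a=0$ it tends to infinity. Otherwise $M_{a+1}=M_a+zM_a'/a$. If $a>0$ this shows that $M_{a+1}-2M_a$ is eventually positive. If $a<0$, then $M_a$ has a positive zero \cite[\S13.9]{DLMF}, and $M_{a+1}-2M_a$ is positive at the first one. In all cases \eqref{eq:kummer} has a solution $Z$.

Finally, Lemma~\ref{lem:basic}(ii) shows that $x^{\alpha+n-2}e^{-x^2}$ is non-increasing for $x^2>Z$. This is the stated inequality.
\end{proof}

For $n>0$, \eqref{eq:kummer} is the equation for $Z_{\alpha,n}$ in \cite{HL}. There the inequality is proved by manipulating power series, and is then used to verify optimality. Here it is a consequence of optimality, as is its analogue for the Brownian bridge in \cite[Lemma 2.1]{BCSY}.

\appendix
\section{Proofs of the postponed results}

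We need two elementary bounds. First, the generator in \eqref{eq:pde} maps $e^{q/\delta}$ to a function which is at least $\alpha/\delta$ when $s\ge\delta$. So if $H_a$ is the hitting time of $a$,
\begin{equation}\label{eq:exit}
\E_{s,x}[H_a\wedge(s-\delta)]\le\frac\delta\alpha\big(e^{a^2/\delta}-e^{x^2/\delta}\big),\qquad x\le a,\quad 0<\delta<s .
\end{equation}
Second, let $f$ be non-decreasing on $(0,\infty)$, continuous on $(0,a]$, and $C^1$ with $m_uf'\le\gamma$ on $(0,a)$. Since $\PP_{2u,0}(X_u<y)\le Ky^\alpha$,
\begin{equation}\label{eq:origin}
\E_{2u,0}[f(X_u)]\ge f(a)-\gamma\int_0^a\frac{\PP_{2u,0}(X_u<y)}{m_u(y)}\,dy\ge f(a)-K\gamma ,
\end{equation}
where $K$ depends only on $\alpha$, $u$ and an upper bound for $a$.

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
By Lemma~\ref{lem:basic}, $\phi$ is locally Lipschitz on $(0,\infty)$ and $V$ is locally bounded for $s<T$. So $V=V^c$ is harmonic in $\sC_T$. It is continuous at the boundary because $\phi(x)\le V(s,x)\le\phi(c(s))$ in $\sC_T$.

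\medskip\noindent{\bf Step 1: bounds on $U_q$.}
By \eqref{eq:convex}, $m_sV_x$ is non-decreasing on $(0,c(s))$. Since $V\ge\phi$, with equality at $c(s)$, it is at most $m_s(c(s))\phi'(c(s)-)$. Together with smoothness near $q=0$, this bounds $U_q$ above.

The function $s^2U_q$ is non-negative and solves \eqref{eq:pde} with $\alpha+2$ in place of $\alpha$. Suppose that it vanishes at a point of $\sC_T$ with time coordinate $s$. Running the $(\alpha+2)$-dimensional bridge from that point shows that it vanishes throughout $\sC_s$. Then $V(u,0)=\phi(c(u))$ for $u<s$. Under $\PP_{u,0}$ the law of $X_{\tau_c}$ charges every neighbourhood of zero, so $\phi$ is constant on $[0,c(u)]$. But then waiting for a level at which $\phi$ is larger does better than $\tau_c$. Hence $U_q>0$ in $\sC_T$, and the monotonicity of $m_sV_x$ gives a lower bound up to the boundary.

We have $V_s\ge0$ and $(\partial_s-L_s)V_s=xV_x/s^2$. This is positive for $x>0$, so $V_s$ cannot have a zero there. Also $V_s(s,0)=\alpha U_q(s,0)>0$.

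\medskip\noindent{\bf Step 2: the upper bound on $V_s$.}
As in De Angelis and Peskir~\cite{DP}, we use the fact that $\tau_c$ is small near the boundary. Let $I=[s_0,s_1]$, $\delta=s_0/4$ and $z=c(s_1)^2$. By Step 1, $U$ is Lipschitz in $q$ on $[\delta,s_1]\times[0,z]$. For $0<h<\delta$ put $D(u,q)=U(u,q)-U(u-h,q)\ge0$. Then $D=0$ on the stopping region.

Take $s\in I$ and $x<c(s)$. Let $Q\ge Q'$ be the squared bridges from $(s,x)$ and $(s-h,x)$, and let $\tau_c$ refer to $Q$. For $t\in[\delta,2\delta]$ put $\theta=\tau_c\wedge t$. By the strong Markov property and optimality,
\[
U(s,x^2)=\E[U(s-\theta,Q_\theta)],\qquad U(s-h,x^2)\ge\E[U(s-h-\theta,Q'_\theta)].
\]
From \eqref{eq:sde} and $Q'\le Q\le z$ we get $\E[Q_\theta-Q'_\theta]\le Kh\,\E[\theta]$. Hence
\[
D(s,x^2)\le Kh\,\E[\tau_c\wedge2\delta]+\E[D(s-t,Q_t);\tau_c>t].
\]
By the Markov property at time $\delta/2$ and \eqref{eq:density}, the last term is at most
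\[
K\,\PP(\tau_c>\delta/2)\int_0^zD(s-t,y)\,y^{\alpha/2-1}\,dy .
\]
Now average over $t\in[\delta,2\delta]$. Since $U$ is bounded on $[\delta,s_1]\times[0,z]$, we have $\int_\delta^{2\delta}D(s-t,y)\,dt\le Kh$. By Markov's inequality and \eqref{eq:exit} with $a=c(s)$,
\[
D(s,x^2)\le Kh\,\E[\tau_c\wedge2\delta]\le Kh\,(c(s)-x).
\]
Letting $h\downarrow0$ gives the bound on $V_s$, and hence smooth fit.

\medskip\noindent{\bf Step 3: differentiability of $\phi$.}
By \eqref{eq:flux}, $V_x$ extends continuously to the boundary. For $0<x<y<c(T)$,
\[
\phi(y)-\phi(x)=\int_x^yV_x(r(y),v)\,dv+\int_{r(x)}^{r(y)}V_s(u,x)\,du .
\]
Locally the last integral is at most $K(r(y)-r(x))(y-x)$. As $r$ is continuous, $\phi'(x)$ exists and equals $V_x(r(x),x-)$, which is continuous and positive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
For $N\ge2$ let $h=c(T)/N$, $a_k=kh$ and $s_k=r(a_k)$. Define $c_N(0)=0$ and $c_N=a_{k+1}$ on $(s_k,s_{k+1}]$, so that $c\le c_N\le c+h$ on $[0,T]$. Let $\tau_N=\inf\{t:X_t\ge c_N(s-t)\}$.

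\medskip\noindent{\bf Step 1: the staircase.}
For $k=1,\dots,N$ we construct a bounded payoff $\phi^k$, constant on $[a_k,\infty)$, such that for $s\le s_k$ the rule $\tau_N$ is optimal and the value function $V^k$ is continuous. We start with the indicator $\phi^1$ of $[a_1,\infty)$.

Suppose that $\phi^k$ is given and $k<N$. By \eqref{eq:convex}, $m_{s_k}V^k_x(s_k,\cdot)$ increases on $(0,a_k)$ to a limit $\gamma_k$. This limit is positive because $V^k(s_k,\cdot)$ is not constant. It is finite because, for fixed $0<t<s_k-s_{k-1}$, \eqref{eq:exit} gives
\[
V^k(s_k,a_k)-V^k(s_k,x)\le K\,\PP_{s_k,x}(H_{a_k}>t)\le K(a_k-x).
\]
Set $\phi^{k+1}=\phi^k+g$, where $g$ is continuous, zero on $[0,a_k]$, constant on $[a_{k+1},\infty)$, and satisfies $m_{s_k}g'=\gamma_k$ on $(a_k,a_{k+1})$.

First let $s\le s_k$, and consider $V^k+\eta g$ with $0<\eta<1$. On $x<a_k$ it equals $V^k$, which is superharmonic. On $x>a_k$ the function $V^k$ is constant, and $L_sg\le L_{s_k}g=0$ except for a strictly concave kink at $a_{k+1}$. There is also a strictly concave kink at $a_k$. Indeed $V^k(s,\cdot)\le V^k(s_k,\cdot)$ with equality at $a_k$, so the left slope is at least $g'(a_k+)>\eta g'(a_k+)$. No smooth function can touch $V^k+\eta g$ from below at such a kink. By the maximum principle, $V^k+\eta g$ is therefore superharmonic across both lines.

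Letting $\eta\uparrow1$, we see that $V^k+g$ is a bounded superharmonic majorant of $\phi^{k+1}$. It is also the expected payoff of $\tau_N$, since $g(X_{\tau_N})=g(x)$. So $V^{k+1}=V^k+g$ and $\tau_N$ is optimal.

Now let $s_k<s\le s_{k+1}$ and $x<a_{k+1}$. Put $f=V^{k+1}(s_k,\cdot)$, $t=s-s_k$ and $H=H_{a_{k+1}}$. On $(0,a_{k+1})$ the function $m_{s_k}f'$ is continuous, non-negative and non-decreasing, so $L_uf\ge0$ there for $u\ge s_k$. Thus $f(X)$ is a submartingale up to $t\wedge H$. Also $f\ge\phi^{k+1}$, and $f$ is maximal at $a_{k+1}$. Hence for every $\tau$,
\[
\E[\phi^{k+1}(X_\tau)]\le\E[f(X_{\tau\wedge t})]\le\E[f(X_{\tau\wedge t\wedge H})]\le\E[f(X_{t\wedge H})]=\E[\phi^{k+1}(X_{\tau_N})].
\]
For $x\ge a_{k+1}$ it is clearly optimal to stop at once. The value is continuous because it solves a Dirichlet problem with continuous data. This completes the induction.

Let $\phi_N$ be the increasing affine image of $\phi^N$ such that $\phi_N(c(T))=0$ and its value function $V_N$ has $V_N(T,0)=-1$. Rescaling the $\gamma_k$ accordingly, we have for $1\le k<N$
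\begin{equation}\label{eq:gamma}
m_{s_k}\partial_xV_N(s_k,\cdot)\le\gamma_k\text{ on }(0,a_k),\qquad m_{s_k}\phi_N'=\gamma_k\text{ on }(a_k,a_{k+1}).
\end{equation}

\medskip\noindent{\bf Step 2: surviving paths do not concentrate near zero.}
Fix $s\le T$ and $x<c(s)$. In this step and the next, constants depend only on $\alpha$, $s$ and $c(T)$. Take $k\ge1$ with $s_k\le s/2$, and write $a=a_k$, $t=s-s_k$ and $E=\{\tau_N>t\}$. We claim that
\begin{equation}\label{eq:survive}
\PP_{s,x}(X_t<y,E)\le K(y/a)^\alpha e^{a^2/2s_k}\,\PP_{s,x}(E),\qquad y\le a/4 .
\end{equation}
On $E$ we have $X_t<a$, so the density of the bridge with respect to the Bessel process varies on $E$ by a factor of at most $e^{a^2/2s_k}$. It is therefore enough to prove \eqref{eq:survive}, without this factor, for a Bessel process $R$ started at $x$.

Let $\lambda=s/(2c(T)^2)$, so that $\lambda a^2\le t$. Let $H$ be the first time from $t-\lambda a^2$ onwards at which $R\le a/2$, and let $E'=\{H\le t,\ H<\tau_N\}$. Then $\{R_t<y\}\cap E\subset E'$. The staircase is at least $a$ up to time $t$. So, by scaling and comparison, on $E'$ we have
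\[
\PP(E\mid\mathcal F_H)\ge\PP\Big(\max_{[0,\lambda]}R<1\,\Big|\,R_0=\tfrac12\Big)>0 .
\]
On $E'$, either $t-H=\lambda a^2$ and $R_H\le a/2$, or $t-H\le\lambda a^2$ and $R_H=a/2$. In both cases \eqref{eq:density} and scaling give $\PP(R_t<y\mid\mathcal F_H)\le K(y/a)^\alpha$ for $y\le a/4$. The two conditional bounds prove \eqref{eq:survive}.

\medskip\noindent{\bf Step 3: no payoff escapes to the pinning point.}
Let
\[
\ell_k=\E_{s,x}\big[(\phi_N(a_k)-\phi_N(X_{\tau_N}))^+\big]\le|V_N(s,x)|,
\]
and keep the notation of Step 2. We have $X_{\tau_N}\le a$ on $E$, and $X_{\tau_N}\ge a$ off $E$. By the Markov property, \eqref{eq:gamma} and \eqref{eq:survive},
\[
\ell_k=\E_{s,x}[V_N(s_k,a)-V_N(s_k,X_t);E]\le\gamma_k\int_0^a\frac{\PP_{s,x}(X_t<y,E)}{m_{s_k}(y)}\,dy\le\frac{K\gamma_k\,a\,\PP_{s,x}(E)}{m_{s_k}(a)} .
\]
Here we bounded the probability by $\PP_{s,x}(E)$ for $y>a/4$. On the other hand, since $a_{k+1}\le2a$,
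\[
\ell_{k+1}-\ell_k\ge(\phi_N(a_{k+1})-\phi_N(a_k))\PP_{s,x}(E)\ge\frac{\gamma_k\,h\,\PP_{s,x}(E)}{K\,m_{s_k}(a)} .
\]
As $a=kh$, there is $\kappa\in(0,1]$, independent of $k$ and $N$, such that $\ell_{k+1}\ge(1+\kappa/k)\ell_k\ge(1+1/k)^\kappa\ell_k$. Iterate this up to the first index $j$ with $s_j>s/2$. We conclude that, for $y>0$ with $y+h\le c(s/2)$,
\begin{equation}\label{eq:tight}
0\le\E_{s,x}[\phi_N(X_{\tau_N}\vee y)]-V_N(s,x)\le\Big(\frac{y+h}{c(s/2)}\Big)^\kappa|V_N(s,x)| .
\end{equation}

\medskip\noindent{\bf Step 4: the limit.}
Fix $0<y<c(T)$. If $h<y/2$, then under $\PP_{T,0}$ we have $X_{\tau_N}\le y$ on the event $\{\tau_c>T-r(y/2)\}$, which has positive probability. Since $\phi_N\le0$ and $V_N(T,0)=-1$, the sequence $\phi_N(y)$ is bounded. By Lemma~\ref{lem:basic}(ii), for large $N$ the $\phi_N$ are concave in a common scale on $(y,\infty)$, and so they are uniformly Lipschitz on $[2y,\infty)$. Along a subsequence they therefore converge locally uniformly on $(0,\infty)$. The limit $\phi$ is continuous and non-decreasing, and vanishes on $[c(T),\infty)$.

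For fixed $s\le T$ put $u=s/2$. By \eqref{eq:convex}, on $(0,c_N(u))$ we have $m_u\partial_xV_N(u,\cdot)\le m_u(c_N(u))\phi_N'(c_N(u)-)$, which is bounded for large $N$. By \eqref{eq:origin},
\begin{equation}\label{eq:bounded}
0\ge V_N(s,x)\ge V_N(s,0)\ge\E_{s,0}[V_N(u,X_u)]\ge-K_s ,
\end{equation}
where $K_s$ does not depend on $N$ or $x$.

We have $\tau_N\to\tau_c$ almost surely. Indeed $\tau_N\ge\tau_c$, and on $\{\tau_c<s\}$ the path exceeds $X_{\tau_c}$ arbitrarily soon after $\tau_c$. Hence $\E_{s,x}[\phi_N(X_{\tau_N}\vee y)]\to\E_{s,x}[\phi(X_{\tau_c}\vee y)]$ for each $y>0$. Letting $y\downarrow0$ and using \eqref{eq:tight} and \eqref{eq:bounded}, we obtain
\[
V_N(s,x)\to V^c(s,x)=\E_{s,x}[\phi(X_{\tau_c})]\ge-K_s
\]
for $x<c(s)$. The same holds for $x\ge c(s)$, where $\phi_N(x)\le V_N(s,x)\le\phi_N(x+h)$. In particular $V^c(T,0)=-1$, so $\phi$ is not constant. Moreover $V^c\ge\phi$, $V^c$ is monotone in both variables, and it is superharmonic by bounded convergence. It is continuous for $s<T$, as at the start of the proof of Proposition~\ref{prop:reg}.

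\medskip\noindent{\bf Step 5: optimality.}
Since $V^c$ may be unbounded below near the pinning point, we cannot apply optional stopping directly. Instead we lengthen the bridge. Let $s<s+\varepsilon<T$, and let $X^\varepsilon\ge X$ be the bridge from $(s+\varepsilon,x)$. On $[0,s]$ the process $V^c(s+\varepsilon-t,X^\varepsilon_t)$ is a bounded supermartingale. So for every $\tau\le s$,
\[
\E_{s,x}[\phi(X_\tau)]\le\E[\phi(X^\varepsilon_\tau)]\le\E[V^c(s+\varepsilon-\tau,X^\varepsilon_\tau)]\le V^c(s+\varepsilon,x).
\]
Letting $\varepsilon\downarrow0$ gives $V(s,x)=V^c(s,x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:onestart}]
The payoff is not constant on $(0,c(T))$, since otherwise waiting for a higher level would beat $\tau_c$. Under $\PP_{T,0}$ we have $X_{\tau_c}<c(T)$, so $\tau_c$ remains optimal for the truncated payoff. From now on $\phi$ denotes this payoff.

Let $s<T$ and $0\le x<x'<c(s)$. We claim that
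\begin{equation}\label{eq:switch}
V(s,x)\le V^c(s,x')\le\phi(c(s)).
\end{equation}
Only the first inequality needs proof. Suppose that some rule from $(s,x)$ earns more than $V^c(s,x')$. By comparison, the same functional of $W$ earns at least as much from any $(s,y)$ with $y\in[x,x']$, whereas $V^c(s,y)\le V^c(s,x')$. The event $\{\tau_c>T-s,\ x\le X_{T-s}\le x'\}$ has positive $\PP_{T,0}$-probability. Switching to that rule on this event would improve on $\tau_c$, which proves the claim.

For $0<x<c(T)$, let $s\downarrow r(x)$ in \eqref{eq:switch}. By monotonicity $V(u,x)\le\phi(x+)$ for $u\le r(x)$. This rules out a jump of $\phi$ at any $x_0\in(0,c(T))$. Indeed, from just below $x_0$ the bridge crosses $x_0$ almost at once with probability close to one, so $\liminf_{x\uparrow x_0}V(u,x)\ge\phi(x_0+)$ for each $u>0$. Hence $\phi$ is continuous, and $V(s,x)=\phi(x)=V^c(s,x)$ for $x\ge c(s)$.

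In $\sC_T\cap\{x>0\}$, \eqref{eq:switch} gives $V^c(s,x)\ge\phi(x/2)$. So $V^c$ is locally bounded there, and hence harmonic and continuous. Letting $x'\downarrow x$ in \eqref{eq:switch} shows that $V=V^c$ there.

It remains to treat $x=0$. By \eqref{eq:convex} and \eqref{eq:origin}, $V(s,0)\ge\E_{s,0}[V^c(s/2,X_{s/2})]>-\infty$ for every $s<T$. With $\theta=\tau_c\wedge(s/2)$ we have $X_\theta>0$ almost surely, so
\[
V^c(s,0)=\E_{s,0}[V^c(s-\theta,X_\theta)]\ge V(s/2,0).
\]
Thus $V^c$ is locally bounded, and so continuous, on all of $\sC_T$. Now \eqref{eq:switch} gives $V(s,0)=V^c(s,0)$.
\end{proof}

\end{document}
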